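# How much downsampling can cause-effect inference survive? A worst-case square-root threshold for random linear filters

Claude

*Autonomous unpublished manuscript*

## Abstract

The Spectral Independence Criterion (SIC) decides from power spectra which of two time series drives the other. Its robustness to downsampling has so far been justified under an ideal anti-aliasing filter. We determine how far this robustness extends without that filter. In our model, the mechanism is a noiseless filter with $m$ i.i.d. Gaussian coefficients, the spectrum of the cause is arbitrary between two fixed positive bounds, and one sample in $D$ is kept. Given the exact subsampled spectra, SIC errs with probability at most $5\exp(-cm/D^2)$.

Our main result is a matching lower bound. For fixed $\eta>0$, large $m$ and $D\ge m^\eta$, every rule based on these spectra has worst-case error at least of order $\exp(-Cm/D^2)$. The optimal worst-case error tends to $1/2$ when $D/\sqrt m\to\infty$. If the delay between the two series is unknown, the bound also covers rules that use the cross-spectrum, and hence all methods applied to Gaussian records of any length. In this setting, the direction is uniformly identifiable exactly when $D=o(\sqrt m)$, and SIC attains this threshold.

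## 1 Introduction

Many systems are recorded more slowly than their parts interact, and this can distort or conceal Granger causality (Solo, 2015; Barnett and Seth, 2017). For vector autoregressions, the second moments of subsampled data generally fail to determine the parameters, while non-Gaussian innovations can restore identifiability (Gong et al., 2015; Tank et al., 2017). These identifiability results treat the subsampling factor as fixed. Butler et al. (2026) recently asked whether one can define a causal analogue of the Nyquist rate, that is, a minimal sampling rate for causal inference.

The Spectral Independence Criterion (SIC) of Shajarisales et al. (2015) offers a setting in which this question can be made precise. It rests on the idea that a mechanism is not tuned to its input, which is modelled by drawing a filter of length $m$ independently of the spectrum of the cause. Besserve et al. (2021) proved identifiability for this model as $m\to\infty$, and put forward robustness to downsampling as an advantage of SIC over Granger causality.

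Their downsampling theorem assumes that both series pass through an ideal low-pass filter before decimation, and it controls one of the two statistics that SIC compares. A slow recording device need not apply such a filter. Each observed frequency is then a mixture of $D$ original frequencies, which averages out the irregularity of the mechanism that SIC exploits.

We show that SIC withstands this aliasing as long as $D=o(\sqrt m)$, and that in the worst case over causes no rule based on power spectra goes further. After describing the model (Sec. 2), we bound the error probability of SIC with and without anti-aliasing (Sec. 3). We then present the lower bound, which also covers the cross-spectrum when the delay is unknown (Sec. 4). It is a statement about identifiability, since the rule receives the spectra with no estimation error. To our knowledge, no such bound was available for this model. Proofs are collected in Appendix A.

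## 2 Background and model description

### 2.1 Spectra and filters

For a summable sequence $\mathbf a$, let $\hat a(\nu)=\sum_\tau a_\tau e^{-2\pi\mathbf i\nu\tau}$. We write $\langle f\rangle$ for the mean of a 1-periodic function. For centered, real, jointly stationary series, $S_{xy}$ is the Fourier transform of $C_{xy}(\tau)=\mathbb E[X_tY_{t+\tau}]$, and $S_{xx},S_{yy}$ are the power spectral densities (PSDs). If $\mathbf X$ has PSD $S$ and $\mathbf Y=\mathbf h*\mathbf X$, then
$$(S_{xx},S_{yy},S_{xy})=(S,\ |\hat h|^2S,\ \hat hS).$$
The Euclidean, operator and Frobenius norms are denoted by $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$.

### 2.2 Generative model

Fix $K>1$. Let $\mathcal S_K$ be the set of PSDs with summable autocovariance and $1/K\le S\le K$.

**Assumption 1.** *The cause has PSD $S\in\mathcal S_K$, and the effect is its convolution with $\mathbf h=\mathbf b/\sqrt m$, where $m\ge2$. The coefficients $b_\tau$ are i.i.d. standard Gaussian on $\Lambda=\{k,\dots,k+m-1\}$, independent of the cause, and zero elsewhere.*

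This is the Gaussian case of the model of Besserve et al. (2021). The integer $k$ is a delay, which may include a lag between the recording devices. Almost surely $\hat h$ has no real zero, so each series is a stable filtering of the other.

### 2.3 Downsampling

Keeping the samples at multiples of an integer $D$ replaces each spectrum $f$ by
$$\mathcal Af(\nu)=\frac1D\sum_{j=0}^{D-1}f\Big(\frac{\nu+j}D\Big).$$
The $\ell$-th Fourier coefficient of $\mathcal Af$ is the $\ell D$-th coefficient of $f$. In particular $\langle\mathcal Af\rangle=\langle f\rangle$. Moreover, $\mathcal A(u(D\,\cdot)f)=u\,\mathcal Af$ for 1-periodic $u$.

For integers $1\le P\le D$, *downsampling with $P$ aliases* means that both series first pass through the ideal filter with pass band $[-P/2D,P/2D)$. The case $P=1$ is the anti-aliased decimation studied by Besserve et al. The case $P=D$ is *plain subsampling*, with no filter. We mark downsampled quantities with a tilde.

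### 2.4 SIC and other decision rules

The spectral dependency ratios of the downsampled pair are
$$\rho_{X\to Y}=\frac{\langle\tilde S_{yy}\rangle}{\langle\tilde S_{xx}\rangle\langle\tilde S_{yy}/\tilde S_{xx}\rangle},\qquad \rho_{Y\to X}=\frac{\langle\tilde S_{xx}\rangle}{\langle\tilde S_{yy}\rangle\langle\tilde S_{xx}/\tilde S_{yy}\rangle}.$$
SIC selects the direction with the larger ratio.

Under plain subsampling, all second-order information is contained in the triple of continuous functions
$$\Sigma=(\mathcal AS_{xx},\ \mathcal AS_{yy},\ \mathcal AS_{xy}).$$
A *rule* is a Borel function of $\Sigma$ with values in $[0,1]$, giving the probability of answering $\mathbf X\to\mathbf Y$. It may depend on $m$, $D$ and $K$. Its *worst-case error* is its error probability, averaged over $\mathbf b$ and maximized over the two directions, over $S\in\mathcal S_K$ and over delays $|k|\le m$.

We write $\mathcal E_{\rm SIC}(m,D)$ for the worst-case error of SIC, and $\mathcal E^*(m,D)$ for the infimum over all rules.

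## 3 Robustness of SIC to aliasing

Let $\Delta$ be the coefficient of variation of the downsampled PSD of the cause $\mathbf X$:
$$\Delta^2=\big\langle(\tilde S_{xx}/\langle\tilde S_{xx}\rangle-1)^2\big\rangle\le K^4 .$$

**Theorem 1.** *Let $\mathbf X$ cause $\mathbf Y$ as in Assumption 1, and downsample by $D$ with $P$ aliases. There is $c>0$, depending only on $K$, such that*
$$\mathbb P(\rho_{X\to Y}\le\rho_{Y\to X})\le5\exp\Big(-\frac{c\,m}{D(1+P\Delta^2)}\Big).$$
*In particular, $\mathcal E_{\rm SIC}(m,D)\le5\exp(-c'm/D^2)$ for all $m$ and $D$, with $c'=c'(K)>0$.*

The square root arises as follows. Under plain subsampling, the observed gain $\tilde S_{yy}/\tilde S_{xx}$ is an average of $D$ values of $|\hat h|^2$. Its variance across frequencies is of order $1/D$, and so is the gap that it creates between the two ratios. This gap must exceed the fluctuation of $\rho_{X\to Y}$, which is of order $\Delta/\sqrt m$.

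For $P=1$, Theorem 1 shows that SIC is consistent whenever $D=o(m)$. The decimation bound of Besserve et al. contains a constant that is at least $2D$, so it yields $\rho_{X\to Y}\to1$ only for $D=o(\sqrt m)$.

For $D=1$, that paper also states a concentration inequality with $m^3$ in the exponent. We do not use it, and that exponent cannot be correct. For $S=1+\frac12\cos2\pi\nu$ one has $\rho_{X\to Y}-1=\sum_\tau b_\tau b_{\tau+1}/(2|\mathbf b|^2)$, which is of order $m^{-1/2}$.

## 4 Non-identifiability results

### 4.1 A lower bound for all rules

**Theorem 2.** *Let $K>1$ and $0<\eta\le1$. There are constants $C$ and $m_0$, depending only on $K$ and $\eta$, with the following property. Under Assumption 1 and plain subsampling, for all $m\ge m_0$ and $D\ge m^\eta$,*
$$\mathcal E^*(m,D)\ge\frac12\Big(1-\sqrt{1-e^{-C\lambda}}\Big),\qquad\text{where }\lambda=\frac m{D^2}+\frac1m .$$
*In particular, $\mathcal E^*\ge\frac14e^{-C\lambda}$ and $\mathcal E^*\ge\frac12-\frac12\sqrt{C\lambda}$.*

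**Corollary 1.** *Fix $K>1$, let $m\to\infty$, and let $D$ depend on $m$.*

1. *The statements $\mathcal E^*\to0$, $\mathcal E_{\rm SIC}\to0$ and $D=o(\sqrt m)$ are equivalent.*
2. *If $D=o(\sqrt m)$ and $D\ge m^\eta$ for a fixed $\eta>0$, then $\mathcal E^*$ and $\mathcal E_{\rm SIC}$ are both $\exp(-\Theta(m/D^2))$.*
3. *If $D/\sqrt m\to\infty$, then $\mathcal E^*\to1/2$.*

The constant $K$ may be arbitrarily close to 1, so the obstruction is already present for nearly white causes.

The two PSDs do not depend on $k$. For rules that ignore the cross-spectrum, Theorem 2 therefore holds even when the filter is known to be causal with $k=0$. This includes SIC after any whitening that is fixed in advance or computed from the two PSDs.

If the cause is Gaussian, then $\Sigma$ determines the law of the subsampled pair. Any procedure applied to a record of any length then defines a rule, and obeys the bound when the delay is unknown.

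### 4.2 The difficulty with exact spectra

It is not enough to find two models with opposite directions and nearby spectra, because exact spectra can reveal algebraic structure.

For example, if $P=1$, the observed gain equals $|\hat h(\nu/D)|^2$ for $|\nu|<1/2$. This is almost surely a nonconstant real trigonometric polynomial in $\nu/D$. Its reciprocal agrees with no such polynomial on an interval. Testing this property finds the direction with error zero, for every $D$. In particular $\mathcal E^*(m,1)=0$, so some restriction on $D$ is needed in Theorem 2.

To prove Theorem 2, we must therefore show that aliasing can hide all such structure. We construct a random cause spectrum, independent of the mechanism, for which exchanging the two observed PSDs changes the law of $\Sigma$ by a controlled amount in total variation.

### 4.3 Two ingredients

Set $T=\lceil m/D\rceil$ and $\gamma=\sqrt{T/m}$. Define the centered autocorrelations of the filter by
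$$\xi_\tau=\frac1{\sqrt m}\Big(\sum_ib_ib_{i+\tau}-m\mathbf 1_{\tau=0}\Big),\qquad\text{so that}\qquad|\hat h|^2=1+\hat\xi/\sqrt m .$$
For a fixed integer $q\geq1$, let $\mathcal N$ be the set of integers within distance $q$ of $D\mathbb Z$. Put $\mathcal T=\mathcal N\cap[0,m)$ and $\Lambda_0=\mathcal N\cap\Lambda$. Both sets have at most $(2q+1)T$ elements.

For our causes, $\Sigma$ will depend on the filter only through $(\xi_\tau)_{\tau\in\mathcal T}$ and $(b_i)_{i\in\Lambda_0}$. The first lemma shows that these autocorrelations are close to Gaussian, so that their signs can nearly be reversed.

**Lemma 1 (Gaussian coupling).** *Suppose $(2q+1)T\le m/20$. Then $\mathbf b$ can be coupled with variables $(\zeta_\tau)_{\tau\in\mathcal T}$ such that:*

1. *The $\zeta_\tau$ and the $b_i$, $i\in\Lambda_0$, are independent centered Gaussians. Each $\zeta_\tau$ has variance at most $2$, and at least $1/10$ if $\tau\le4m/5$.*
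2. *For all $n\ge2$ and $\theta\in\mathbb R^{\mathcal T}$, we have $\big\|\sum_\tau\theta_\tau(\xi_\tau-\zeta_\tau)\big\|_{L^n}\le C_{n,q}\,\gamma|\theta|$.*

The proof applies the martingale coupling method of Eldan et al. (2020) to quadratic forms.

The second lemma supplies a random cause that can absorb a small smooth perturbation exactly. For a matrix-valued function $F$ on $[0,T]$ and $1\le i\le T$, define the submultiplicative norm
$$\|F\|_{(i)}=\sum_{j=0}^2\frac1{j!}\sup_{[i-1,i]}\|F^{(j)}\| .$$
Let $\operatorname{Aff}(U,V)=\int\sqrt{d\mathbb P_U\,d\mathbb P_V}$ be the Hellinger affinity between the laws of $U$ and $V$.

**Lemma 2 (A nearly invariant random path).** *Let $d\ge1$ and $0<\epsilon\le1/2$. There are $c_0,C_0>0$, depending only on $d$ and $\epsilon$, such that the following holds. For every integer $T\ge1$ there is a random Lipschitz path $M:[0,T]\to\mathbb R^{d\times d}$, with $\|M(t)-I\|\le\epsilon$ for all $t$, such that*
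$$\operatorname{Aff}(M,GM)\ge\exp\Big(-C_0\sum_{i=1}^T\|G-I\|_{(i)}^2\Big)$$
*for every deterministic $C^2$ path $G$ with $\max_i\|G-I\|_{(i)}\le c_0$.*

The idea comes from the quasi-invariance of Brownian motion on a Lie group (Albeverio and Høegh-Krohn, 1978; see also Gordina, 2003). Brownian paths are too rough and insufficiently confined to give spectra in $\mathcal S_K$. We use instead a multiplicative version of Lévy's midpoint construction, and multiply affinities as in Kakutani (1948).

In the proof of Theorem 2, the perturbation that exchanges cause and effect has size about $\gamma$ on each of $T$ intervals. Its total cost is $T\gamma^2\approx m/D^2$, which is the exponent found for SIC.

## 5 Discussion

For Gaussian filters of length $m$ and causes in $\mathcal S_K$, power spectra identify the direction uniformly if and only if the sampling period is $o(\sqrt m)$. Equivalently, many more than $\sqrt m$ samples must fall within the duration of the impulse response. This gives a causal sampling rate, in the sense asked about by Butler et al. (2026), for one concrete model. SIC reaches it using only four averages of the spectra. An ideal anti-aliasing filter extends the range of SIC to $D=o(m)$, so analysing the aliased spectra differently cannot make up for omitting that filter.

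The threshold is a worst-case statement. The hard causes depend on $m$ and $D$, and they have correlations at lags comparable to $m$. Some long memory is necessary, because under plain subsampling
$$\Delta^2=\sum_{\ell\ne0}C_{xx}(\ell D)^2/C_{xx}(0)^2 .$$
For a fixed cause with $C_{xx}(\tau)=O(1/|\tau|)$, Theorem 1 thus gives consistency for all $D=o(m)$.

The lower bound does not cover methods that combine the cross-spectrum with a known delay, or that use higher-order statistics of a non-Gaussian cause. The optimal constant in the exponent and the value of $\mathcal E^*$ for bounded $D\ge2$ are left open.

## Appendix A. Proofs

### A.1 Standard tools

Let $x$ be a standard Gaussian vector.

**(F1)** For a square matrix $A$ and $u>0$,
$$\mathbb P(|x^\top Ax-\operatorname{tr}A|>u)\le2\exp\big(-c\min\{u^2/\|A\|_F^2,\ u/\|A\|\}\big),$$
with an absolute constant $c>0$ (Rudelson and Vershynin, 2013).

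**(F2)** If $\Phi$ is $L$-Lipschitz, then $\mathbb P(\Phi(x)\le\mathbb E\Phi(x)-u)\le e^{-u^2/(2L^2)}$ (Boucheron et al., 2013).

**(F3)** On polynomials of degree at most two in $x$, all $L^n$ quasi-norms with $0<n<\infty$ are equivalent, with constants depending only on the exponents (Janson, 1997). In particular, $\|x^\top Ax-\operatorname{tr}A\|_{L^n}\le C_n\|A\|_F$.

**(F4)** The affinity is jointly concave in the two laws. It does not decrease when the same measurable map is applied to both variables. Any test between two laws has average error at least $\frac12(1-\sqrt{1-\operatorname{Aff}^2})$, by Le Cam's inequality (Tsybakov, 2009, Ch. 2).

### A.2 Proof of Theorem 1

Let $\chi$ be the periodic indicator of the pass band, let $g=|\hat h|^2$, and let $s=\tilde S_{xx}=\mathcal A(\chi S)$. Exactly $P$ of the points $(\nu+j)/D$ lie in the pass band, so $P/(DK)\le s\le PK/D$. Define
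$$w(\omega)=\frac{\chi(\omega)S(\omega)}{s(D\omega)},\qquad r=\frac{\tilde S_{yy}}{\tilde S_{xx}}=\mathcal A(wg),\qquad\sigma=\frac s{\langle s\rangle}-1 .$$
Then $\mathcal Aw=1$, $0\le w\le W:=K^2D/P$ and $|\sigma|\le K^2$. The definitions give
$$\rho_{X\to Y}=1+\frac{\langle\sigma r\rangle}{\langle r\rangle},\qquad\frac{\rho_{X\to Y}}{\rho_{Y\to X}}=\rho_{X\to Y}^2\,\langle r\rangle\langle1/r\rangle.\tag{1}$$
By the Cauchy–Schwarz inequality,
$$\langle r\rangle\langle1/r\rangle-1=\frac1{\langle r\rangle}\Big\langle\frac{(r-\langle r\rangle)^2}r\Big\rangle\ge\frac{\big\langle|r-\langle r\rangle|\big\rangle^2}{\langle r\rangle^2}.\tag{2}$$

**Step 1: the gain is not flat.** For each $\nu$, $r(\nu)$ is a positive semidefinite quadratic form in $\mathbf b$ with trace 1 and rank at most $2P$. Its variance is therefore at least $1/P$. By (F3), $\mathbb E|r(\nu)-1|^{1/2}\ge cP^{-1/4}$. Also, at each $\nu$,
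$$\big(\mathbb E|r-1|^{1/2}\big)^2\le\mathbb E|\sqrt r-1|\;\mathbb E(\sqrt r+1)\le2\,\mathbb E|\sqrt r-1| .$$
Hence $\Phi=\langle|\sqrt r-1|\rangle$ satisfies $\mathbb E\Phi\ge4a/\sqrt P$ for an absolute constant $a\in(0,1/2]$.

Each $\sqrt{r(\nu)}$ is a seminorm in $\mathbf b$, and $\langle r\rangle=\langle wg\rangle\le W|\mathbf b|^2/m$. So $\Phi$ is $\sqrt{W/m}$-Lipschitz. Since $|r-1|\ge|\sqrt r-1|$, (F2) shows that
$$\langle|r-1|\rangle\ge2a/\sqrt P\tag{3}$$
except with probability at most $\exp(-2a^2m/(K^2D))$.

**Step 2: averages concentrate.** For bounded real $f$, $\langle fg\rangle$ is a Toeplitz quadratic form in $\mathbf b$. Its mean is $\langle f\rangle$, its operator norm is at most $\|f\|_\infty/m$, and its squared Frobenius norm is at most $\langle f^2\rangle/m$.

We apply (F1) to two functions. For $f=w$ we have $\langle f\rangle=1$ and $\langle f^2\rangle\le W$. For $f=\sigma(D\,\cdot)w$ we have $\langle f\rangle=0$, $\langle f^2\rangle\le W\Delta^2$ and $\|f\|_\infty\le K^2W$. Since $PW=K^2D$, this gives
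$$|\langle r\rangle-1|\le\frac a{\sqrt P},\qquad|\langle\sigma r\rangle|\le\frac{a^2}{32P}\tag{4}$$
except with probability at most $4\exp\big(-cm/(D+DP\Delta^2)\big)$.

**Step 3: comparison.** Assume (3) and (4), and put $u=a^2/(4P)<1$. Then $\langle r\rangle\in[1/2,3/2]$ and $\langle|r-\langle r\rangle|\rangle\ge a/\sqrt P$. By (1) and (2),
$$\rho_{X\to Y}/\rho_{Y\to X}\ge(1-u/4)^2(1+u)\ge(1-u/2)(1+u)>1 .$$
This proves the first bound. The second follows from $P=D$, $\Delta^2\le K^4$ and the symmetry between the two directions. ∎

### A.3 Proof of Lemma 1

**Step 1: setting $\Lambda_0$ aside.** Let $U_\tau$ be the symmetric matrix of the form $\sum_ib_ib_{i+\tau}$. Let $A_\tau$ be obtained from it by zeroing the rows and columns in $\Lambda_0$. Write $U_\theta=\sum_\tau\theta_\tau U_\tau$ and $A_\theta=\sum_\tau\theta_\tau A_\tau$. Every row of $U_\theta$, and so of $A_\theta$, has norm at most $|\theta|$. Hence $\|U_\theta-A_\theta\|_F^2\le2|\Lambda_0||\theta|^2$.

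Put $\xi^\circ_\tau=(\mathbf b^\top A_\tau\mathbf b-\operatorname{tr}A_\tau)/\sqrt m$. By (F3),
$$\Big\|\sum_\tau\theta_\tau(\xi_\tau-\xi_\tau^\circ)\Big\|_{L^n}\le C_{n,q}\,\gamma|\theta|.\tag{5}$$

**Step 2: the coupling.** Let $a_\tau=\|A_\tau\|_F$. If $a_\tau=0$, set $\zeta_\tau=0$ and omit $\tau$ below. Realize the coordinates of $\mathbf b$ in $\Lambda\setminus\Lambda_0$ as $B_1$, where $B$ is a Brownian motion independent of $(b_i)_{i\in\Lambda_0}$.

For $0<s\le 1$, let $V_s$ be the matrix with rows $B_s^\top A_\tau/(a_\tau\sqrt s)$, and let $\Gamma_s=V_sV_s^\top$. Since $V_s$ has fewer rows than columns, we can write $V_s=\Gamma_s^{1/2}Q_s$, where $Q_s$ is a Borel function of $V_s$ with $Q_sQ_s^\top=I$. Itô's formula gives the first identity below, and we take the second as a definition:
$$\xi_\tau^\circ=\frac{2a_\tau}{\sqrt m}\int_0^1\sqrt s\,(\Gamma_s^{1/2}Q_s\,dB_s)_\tau,\qquad\zeta_\tau=\frac{2a_\tau}{\sqrt m}\int_0^1\sqrt s\,(Q_s\,dB_s)_\tau .$$
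By Lévy's characterization, $\int Q_s\,dB_s$ is a standard Brownian motion. The $\zeta_\tau$ are thus independent Gaussians with variances $2a_\tau^2/m\le2$, and they are independent of $(b_i)_{i\in\Lambda_0}$.

The number $2a_\tau^2$ is at least the number of pairs $(i,i+\tau)$ in $\Lambda\setminus\Lambda_0$. For $\tau\le4m/5$, this is at least $m-\tau-2|\Lambda_0|\ge m/10$. Part 1 follows.

**Step 3: the error.** Let $y_\tau=a_\tau\theta_\tau$. The sum $\sum_\tau\theta_\tau(\xi_\tau^\circ-\zeta_\tau)$ is the terminal value of a martingale with quadratic variation
$$\frac4m\int_0^1s\,|(\Gamma_s^{1/2}-I)y|^2ds\le\frac4m\int_0^1|(\Gamma_s-I)y|^2ds .$$
The matrices $A_\tau$ have disjoint supports, so $\operatorname{tr}(A_\tau A_\theta)=a_\tau^2\theta_\tau$. With the standard Gaussian vector $x=B_s/\sqrt s$, we get
$$((\Gamma_s-I)y)_\tau=\big(x^\top A_\tau A_\theta x-\operatorname{tr}(A_\tau A_\theta)\big)/a_\tau .$$
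Each row of $A_\tau$ has at most two nonzero entries, and each row of $A_\theta$ has norm at most $|\theta|$. Therefore $\|A_\tau A_\theta\|_F^2\le2a_\tau^2|\theta|^2$. By (F3), each coordinate of $(\Gamma_s-I)y$ has $L^n$ norm at most $C_n|\theta|$.

The Burkholder–Davis–Gundy and Minkowski inequalities now bound the $L^n$ norm of the terminal value by $C_n|\theta|\sqrt{|\mathcal T|/m}\le C_{n,q}\gamma|\theta|$. Together with (5), this proves part 2. ∎

### A.4 Proof of Lemma 2

Constants in this proof depend only on $d$ and $\epsilon$.

**Step 1: a single matrix.** Fix a smooth $\varphi\ge0$ supported in the unit ball of $\mathbb R^{d\times d}$, with $\int\varphi^2=1$. Let $Z$ have density $\varphi^2$. The square root of the density of $NZ+Y$ is $|\det N|^{-d/2}\varphi(N^{-1}(\cdot-Y))$. As an element of $L^2$, it is a Lipschitz function of $(N,Y)$ on the set where $\|N-I\|\le 1/2$ and $\|Y\|\le1/2$.

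Now $1-\operatorname{Aff}$ is half the squared $L^2$ distance between root densities, and $N(I+\sigma Z)=I+\sigma\big(NZ+(N-I)/\sigma\big)$. For $0<\sigma\le1$ and $\|N-I\|\le\sigma/2$, it follows that
$$\operatorname{Aff}\big(I+\sigma Z,\ N(I+\sigma Z)\big)\ge1-C\|N-I\|^2/\sigma^2.\tag{6}$$

**Step 2: construction.** Attach an independent copy $Z_t$ of $Z$ to each dyadic point $t\in[0,T]$, and fix a small $\kappa>0$. At integers, set $M(t)=I+\kappa Z_t$. For $n=0,1,\dots$, at the midpoint $t$ of each dyadic interval $[t_-,t_+]$ of length $2^{-n}$, set
$$M(t)=\frac{M(t_-)+M(t_+)}2\,(I+\sigma_nZ_t),\qquad\sigma_n=\kappa2^{-5n/4}.$$
As long as the values have norm at most 2, step $n$ changes the piecewise linear interpolant by at most $2\kappa2^{-5n/4}$. It changes the Lipschitz constant by at most $4\kappa2^{-n/4}$. Both series converge. For $\kappa$ small in terms of $\epsilon$, induction shows that $M$ extends to a 1-Lipschitz path with $\|M-I\|\le\epsilon$.

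**Step 3: conditional laws.** Write $\delta_i=\|G-I\|_{(i)}$. Reveal the values at dyadic points one at a time, level by level. At the integers the values are independent, and (6) applies with $N=G(t)$ and $\sigma=\kappa$.

Consider next a midpoint $t\in[i-1,i]$ at level $n$. Fix earlier values $x(\cdot)$ that have positive density under both laws, and let $\bar x=(x(t_-)+x(t_+))/2$. Under the law of $M$, the next value is distributed as $\bar x(I+\sigma_nZ)$. Under the law of $GM$, it is distributed as $\bar xN(I+\sigma_nZ)$, where
$$\bar xN=\tfrac12G(t)\big(G(t_-)^{-1}x(t_-)+G(t_+)^{-1}x(t_+)\big).$$
With $E_\pm=G(t)G(t_\pm)^{-1}-I$, this reads
$$\bar x(N-I)=\tfrac12(E_-+E_+)\,x(t_-)+\tfrac12E_+\big(x(t_+)-x(t_-)\big).$$
Taylor's formula for $G^{-1}$ gives $\|E_+\|\le C\delta_i2^{-n}$ and $\|E_-+E_+\|\le C\delta_i4^{-n}$. Since $x$ is a possible history of $M$, we have $\|x(t_+)-x(t_-)\|\le2^{-n}$ and $\|\bar x^{-1}\|\le2$. Hence $\|N-I\|\le C\delta_i4^{-n}$.

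If $c_0$ is small, (6) shows that the conditional affinity is at least $\exp(-C\delta_i^22^{-3n/2})$, uniformly in the history.

**Step 4: multiplication.** Integrating out the revealed values in reverse order multiplies these lower bounds. There are $2^n$ midpoints of level $n$ in $[i-1,i]$, and $\sum_n2^n2^{-3n/2}<\infty$. After any finite number of steps, the affinity is therefore at least $\exp(-C_0\sum_i\delta_i^2)$.

Relative to the average of the two path laws, the finite-dimensional densities are bounded martingales. They converge to the full densities, because the dyadic values determine the path. Bounded convergence completes the proof. ∎

### A.5 Proof of Theorem 2

Set $p=\lceil16/\eta\rceil$ and $q=17p$. Constants now depend only on $K$ and $\eta$, and $m$ is large. We have $\gamma^2\le1/D+1/m\le2m^{-\eta}$ and $D>2q$, and Lemma 1 applies.

We take the delay $k=0$ if $D\le3m/4$, and $k=-\lfloor m/2\rfloor$ otherwise.

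**Step 1: the family of causes.** Index the coordinates of $\mathbb R^{q+1}$ by $0,\dots,q$, and let $e_0$ be the basis vector of index 0. For a continuous path $v:[0,T]\to\mathbb R^{q+1}$, define
$$S_v(\omega)=\sum_{j=0}^qv_j\big(2T\operatorname{dist}(D\omega,\mathbb Z)\big)\cos(2\pi j\omega).$$
Take $M$ from Lemma 2 with $d=q+1$ and $\epsilon=(1-1/K)/\sqrt{q+1}$. Then $S_{Me_0}$ is even, Lipschitz, and within $1-1/K$ of 1. A periodic Lipschitz function has summable Fourier coefficients, so $S_{Me_0}\in\mathcal S_K$.

By symmetry it suffices to describe the subsampled spectra for $\nu\in[0,1/2]$. Put
$$t=2T\nu,\qquad\vartheta=\pi t/T,\qquad\psi(t)=\tanh(t)\tanh(T-t).$$
Let $L(t)$ be the $3\times(q+1)$ matrix whose column $j$ is
$$\frac1{\sqrt T}\sum_{|\ell|\le T}\begin{pmatrix}\xi_{|\ell D+j|}\cos\ell\vartheta\\[2pt] \tfrac12(b_{\ell D+j}+b_{\ell D-j})\cos\ell\vartheta\\[2pt] \tfrac12(b_{\ell D+j}+b_{\ell D-j})\sin(\ell\vartheta)/\psi(t)\end{pmatrix}.\tag{7}$$
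The factor $\psi$ compensates for the vanishing of the sines at the endpoints.

The functions $\cos\ell\vartheta$ and $\sin(\ell\vartheta)/\psi(t)$ extend smoothly to $[0,T]$, and their $t$-derivatives of orders $0$ to $3$ are bounded by an absolute constant. Indeed, reflection reduces this to $t\le T/2$, where $T-t\ge1/2$. The remaining factor $\sin(at)/\tanh t$ has bounded derivatives on $t\ge0$, uniformly in $|a|\le\pi$.

If $f$ has Fourier coefficients $f_\tau$, then $\mathcal A(f\cos(2\pi j\,\cdot))$ has coefficients $\frac12(f_{\ell D+j}+f_{\ell D-j})$. Apply this to $1$, $|\hat h|^2$ and $\hat h$. Writing $z=Lv$, we obtain
$$\big(\mathcal AS_v,\ \mathcal A(|\hat h|^2S_v),\ \mathcal A(\hat hS_v)\big)=\big(v_0,\ v_0+\gamma z_1,\ \gamma(z_2-\mathbf i\psi z_3)\big)=:\mathcal O(\mathbf b,v).\tag{8}$$
Let $\mathcal O^\sharp(\mathbf b,v)$ be this triple with its first two entries exchanged. It is the value of $\Sigma$ when $\mathbf Y$ has PSD $S_v$ and causes $\mathbf X$ through the time-reversed filter $(h_{-\tau})$. That filter has the admissible delay $1-k-m$.

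If $D>3m/4$, only $\ell=0$ contributes to the last two rows of (7), so the third row vanishes. In this case we delete that row everywhere, along with the third row and column of the matrix $J$ below, and set $z_3=0$.

**Step 2: a mirror filter.** Take $\zeta$ from Lemma 1, and set $\zeta_\tau=0$ for $\tau\ge m$. The pairs $(\zeta,\mathbf b|_{\Lambda_0})$ and $(-\zeta,\mathbf b|_{\Lambda_0})$ have the same law. Draw $\mathbf b'$ from the conditional law of $\mathbf b$ given the first pair, evaluated at the second. Then $(\mathbf b',-\zeta)$ has the law of $(\mathbf b,\zeta)$, and $\mathbf b'=\mathbf b$ on $\Lambda_0$.

Let $L'$ be the matrix (7) for $\mathbf b'$. Let $L^*$ be the Gaussian matrix obtained from $L$ by replacing $\xi$ with $-\zeta$. Put $J=\operatorname{diag}(-1,1,1)$.

The differences $L'-L^*$ and $JL-L^*$ vanish outside the first row. Every entry of (7), and each of its first three derivatives, is a linear form in $(\xi,\mathbf b)$ whose coefficient vector has bounded norm. Lemma 1 therefore gives, for all $t$, all $n\ge2$ and $0\le j\le3$,
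$$\mathbb E\|F^{(j)}(t)\|^n\le C_n\quad\text{for }F\in\Big\{L,\ L',\ L^*,\ \frac{L'-L^*}\gamma,\ \frac{JL-L^*}\gamma\Big\}.\tag{9}$$

**Step 3: nondegeneracy.** Let $N(t)$ consist of columns $1,\dots,q$ of $L^*(t)$. We claim that the covariance matrix of its entries is at least $cI$, uniformly in $t$.

Put $\ell_0=\lfloor3m/(4D)\rfloor$. Consider the variables $\zeta_{\ell D+j}$ and $b_{\ell D+j}$ with $0\le\ell\le\ell_0$ and $1\le j\le q$. They have variance at least $1/10$, and are independent of each other and of all other variables in $L^*$. Since $D>2q$, each of them occurs only in summand $\ell$ of column $j$. It suffices to bound from below the covariance that they contribute.

If $D>3m/4$, then $T\le2$ and the terms with $\ell=0$ prove the claim. Otherwise $\ell_0\ge1$, and the claim follows from
$$\frac1T\sum_{\ell=0}^{\ell_0}\Big(\alpha\cos\ell\vartheta+\beta\frac{\sin\ell\vartheta}{\psi(t)}\Big)^2\ge c\qquad\text{whenever }\alpha^2+\beta^2=1.\tag{10}$$
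Here the case $\beta=0$ handles the first row, and the general case handles the other two.

To prove (10), we may assume $t\le T/2$ by reflection. Suppose the left side tends to zero along a sequence of parameters. Pass to a subsequence on which $(\alpha,\beta)$ converges and one of the following cases holds.

- *$T$ is constant.* Then $\sin\vartheta/\psi(t)$ is bounded below by a positive constant. The terms $\ell=0,1$ force $\alpha,\beta\to0$.
- *$T\to\infty$ and $t\to\infty$.* Then $\psi\to1$, $\ell_0/T\to3/4$, and $\big|\sum_{\ell=0}^{\ell_0}e^{2\mathbf i\ell\vartheta}\big|\le1/\sin\vartheta\le T/(2t)$. The left side tends to $3/8$.
- *$T\to\infty$ and $t\to t_0<\infty$.* The left side tends to
$$\int_0^{3/4}\Big(\alpha\cos\pi t_0x+\beta\frac{\sin\pi t_0x}{\tanh t_0}\Big)^2dx,$$
where the quotient means $\pi x$ if $t_0=0$. This is positive, because the two functions are linearly independent.

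Each case gives a contradiction, which proves (10) and the claim.

**Step 4: a right inverse.** By Step 3, $N(t)$ has the law of $N_0+\sqrt c\,Z$, where $Z$ has i.i.d. standard Gaussian entries and is independent of $N_0$.

Condition on $N_0$ and on all rows but one. Project the remaining row onto a subspace of dimension $q-2$ orthogonal to the others. The projection has bounded density. So the distance from this row to the span of the others is at most $x$ with probability at most $Cx^{q-2}$.

The trace of $(NN^\top)^{-1}$ is the sum of the inverse squares of these distances. Since $16p<q-2$,
$$\mathbb E\|(N(t)N(t)^\top)^{-1}\|^{8p}\le C.\tag{11}$$
Almost surely, $N(t)$ has full row rank for all $t$ simultaneously. Indeed, its least singular value is Lipschitz in $t$, so a zero would make $\int_0^T\|(NN^\top)^{-1}\|\,dt$ infinite. By (11), this has probability zero.

Let $R$ be $N^\top(NN^\top)^{-1}$ with a zero row added on top. Then $L^*R=I$ and $e_0^\top R=0$. For $0\le j\le3$, differentiation gives the pointwise bound
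$$\|R^{(j)}\|\le C\Big(1+\max_{0\le l\le3}\|N^{(l)}\|\Big)^7\big(1+\|(NN^\top)^{-1}\|\big)^4 .$$
By (9), (11) and the Cauchy–Schwarz inequality, $\mathbb E\|R^{(j)}(t)\|^p\le C$.

Define
$$\Xi_i=1+\|L\|_{(i)}+\|L'\|_{(i)}+\|R\|_{(i)}+\frac{\|L'-L^*\|_{(i)}+\|JL-L^*\|_{(i)}}\gamma .$$
On a unit interval, $\sup\|F\|\le\int(\|F\|+\|dF/dt\|)$. The pointwise moment bounds thus give $\mathbb E\,\Xi_i^p\le C$ for every $i$. The event $\Omega=\{\max_i\Xi_i\le\gamma^{-1/4}\}$ consequently satisfies
$$\mathbb P(\Omega^c)\le CT\gamma^{p/4}\le C/m.\tag{12}$$

**Step 5: exchanging cause and effect.** Work on $\Omega$. For every $i$,
$$\|L'R-I\|_{(i)}=\|(L'-L^*)R\|_{(i)}\le\gamma\,\Xi_i^2\le1/2 .$$
By the Neumann series, $R'=R(L'R)^{-1}$ is well defined and smooth. It satisfies $L'R'=I$, $e_0^\top R'=0$ and $\|R'\|_{(i)}\le2\Xi_i$.

Let $u$ be the first row of $L$, and define
$$G=I+\gamma e_0u+R'\big(JL-L'-\gamma L'e_0u\big).$$
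Then $e_0^\top G=e_0^\top+\gamma u$ and $L'G=JL$. For any path $v$ with $z=Lv$, the path $Gv$ thus has zeroth coordinate $v_0+\gamma z_1$, and $L'Gv=Jz$. Substituting into (8) gives the exact identity
$$\mathcal O^\sharp(\mathbf b',Gv)=\mathcal O(\mathbf b,v)\qquad\text{for every }v.\tag{13}$$
Moreover, for large $m$,
$$\|G-I\|_{(i)}\le5\gamma\,\Xi_i^3\le5\gamma^{1/4}\le c_0.\tag{14}$$

**Step 6: comparing the two directions.** Take $M$ independent of $(\mathbf b,\mathbf b',\zeta)$, and set
$$\Sigma_\to=\mathcal O(\mathbf b,Me_0),\qquad\Sigma_\leftarrow=\mathcal O^\sharp(\mathbf b',Me_0).$$
By Step 1, these are the observations under $\mathbf X\to\mathbf Y$ and $\mathbf Y\to\mathbf X$, when the PSD of the cause is drawn from $\mathcal S_K$ independently of the Gaussian filter. The worst-case error of any rule is at least its average error in testing between these two laws.

Condition on $(\mathbf b,\mathbf b',\zeta)$ in $\Omega$, which fixes $G$. By (13), $\Sigma_\to$ and $\Sigma_\leftarrow$ are the images of $GM$ and $M$ under one and the same map. By (F4), Lemma 2 and (14),
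$$\operatorname{Aff}(\Sigma_\to,\Sigma_\leftarrow)\ge\mathbb E\Big[\mathbf 1_\Omega\exp\Big(-25C_0\gamma^2\sum_{i=1}^T\Xi_i^6\Big)\Big].$$
Apply Jensen's inequality conditionally on $\Omega$, and use (12) and $p\ge6$. This gives
$$\operatorname{Aff}(\Sigma_\to,\Sigma_\leftarrow)\ge(1-C/m)\exp(-CT\gamma^2).$$
Finally, $T\gamma^2=T^2/m\le2\lambda$ and $1/m\le\lambda$. So $\operatorname{Aff}^2\ge e^{-C\lambda}$ after enlarging $C$, and (F4) yields the main bound. The two particular bounds follow from $\sqrt{1-x}\le1-x/2$ and $1-e^{-x}\le x$. ∎

### A.6 Proof of Corollary 1

We always have $\mathcal E^*\le\mathcal E_{\rm SIC}$, and a coin toss shows that $\mathcal E^*\le1/2$.

If $D=o(\sqrt m)$, Theorem 1 gives $\mathcal E_{\rm SIC}\to0$. Otherwise $D\ge c\sqrt m$ along a subsequence. There $\lambda$ is bounded, and Theorem 2 with $\eta=1/3$ keeps $\mathcal E^*$ away from zero. This proves part 1.

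Part 2 follows from $\frac14e^{-C\lambda}\le\mathcal E^*\le\mathcal E_{\rm SIC}\le5e^{-c'm/D^2}$ and $m/D^2\to\infty$. In part 3 we have $\lambda\to0$, so Theorem 2 gives $\mathcal E^*\to1/2$. ∎
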